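# Fixed-Time Newton-Like Extremum Seeking Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-based extremum seeking inverts a Hessian estimate with a Riccati filter, which escapes in finite time when driven by a fixed indefinite matrix. We show that feedback almost always prevents this escape. For every smooth radially unbounded cost, the averaged loop formed by the Riccati filter and the Newton update is forward complete from almost every initial condition, because it contracts an explicit measure at a constant rate. For generic costs these solutions converge to local minimizers, and saddle points delay them by a uniformly bounded time. We then study the fixed-time algorithm of Poveda and Krstić on nonconvex costs. In dimension one, its prescribed convergence time holds on the whole basin of a minimizer. In dimension two, it can circulate forever away from all critical points. Tying the speed of the Riccati filter to the learning gain gives practical fixed-time convergence in every dimension, outside a closed null set of initial conditions and with a time bound that depends on the cost.

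## 1. INTRODUCTION

Newton-based extremum seeking (ES) minimizes a measured cost at a rate that does not depend on its curvature. The multivariable design of Ghaffari et al. (2012) does this with a Riccati filter that tracks the inverse Hessian. Poveda and Krstić (2019, 2020) combined this filter with a flow of Garg and Panagou (2018). They obtained local practical convergence before a time $T^*$ chosen by the designer. Related finite-time, prescribed-time and bounded-rate designs appear in Guay and Benosman (2020), Luo et al. (2025), Espitia et al. (2025) and Karimi et al. (2026). These results, like the semi-global result of Labar et al. (2019), concern regions where the Hessian is definite. McNamee et al. (2024) allowed the second derivative of a scalar cost to vanish, but kept strict convexity.

There are two apparent reasons for this restriction. First, the Newton flow is attracted to saddle points and maximizers, and it is undefined where the Hessian is singular. Optimization methods therefore alter the eigenvalues of the Hessian (Dauphin et al., 2014). Second, persistent negative curvature drives the Riccati filter to infinity in finite time; see McNamee et al. (2025, Sec. 2.2).

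In this paper we ask what the closed loop actually does when it meets negative curvature. As the Riccati state grows, the optimizing state accelerates along the offending direction until it finds positive curvature, which brings the Riccati state back down. We prove that this mechanism works for almost every initial condition in every dimension. For generic costs, it leads only to local minimizers. We also determine its consequences for the fixed-time algorithm, in which the gradient estimate lags as much as the Hessian estimate. We are not aware of earlier convergence results for Riccati-based ES across regions of negative curvature.

Our volume argument follows ideas of Aizenman (1978) and Rantzer (2001); the new ingredient is the measure. The closest analogue of our uniform time bound is the one of Murray et al. (2019) for the normalized gradient flow. The logarithmic variable in our scalar and planar proofs is a standard device for entry–exit problems, for which see De Maesschalck and Schecter (2016).

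Section 2 fixes the notation and the class of costs. Section 3 contains the algorithms and the main results. Section 4 gives two examples, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Notation

We write $|\cdot|$ for the Euclidean and the induced matrix norm, and $|x|_{\mathcal A}$ for the distance from $x$ to a set $\mathcal A$. The cone of symmetric positive definite matrices is $\mathbb P^n$. It carries the Lebesgue measure of dimension $n(n+1)/2$. The product of $n$ unit circles is $\mathbb T^n$. Solutions are maximal, and they are *complete* if they are defined on $[0,\infty)$. When a list of parameters is *sufficiently small*, the threshold for each may depend on those before it. The letter $C$ denotes constants that may change from line to line.

### 2.2 Problem Statement

We seek a local minimizer of a cost $\phi:\mathbb R^n\to\mathbb R$ using only its values. Let $g:=\nabla\phi$ and $H:=\nabla^2\phi$, and let $\mathcal A$ be the set of local minimizers.

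**Assumption 1.** The cost is $C^3$ and radially unbounded. □

**Assumption 2.** The Hessian is nonsingular at every critical point, and $\phi$ takes distinct values at distinct critical points outside $\mathcal A$. □

Assumption 2 is generic. Neither assumption restricts the signs of the eigenvalues of $H$.

## 3. NEWTON-BASED EXTREMUM SEEKING ON NONCONVEX COSTS

### 3.1 Extremum Seeking Architecture

Fix $k>0$ and $\alpha_2<0<\alpha_1<1$, and define
$$\rho(r):=k\,(r^{-\alpha_1}+r^{-\alpha_2})\ge k,\qquad F(\xi):=\rho(|\xi|)\xi,\qquad F(0):=0 .$$
The Newton-like fixed-time ES (NFxTES) algorithm of Poveda and Krstić (2020) is
$$\dot x=-\xi_1F(\xi_2),\qquad \varepsilon_2\dot\xi_1=\xi_1-\xi_1\phi(z)N\xi_1,\qquad \varepsilon_2\dot\xi_2=-\xi_2+\phi(z)M. \tag{1}$$
Here $z=x+a\tilde\mu$. The dithers $\tilde\mu_i=\cos(2\pi\theta_it/\varepsilon_1+\varphi_i)$ come from an oscillator on $\mathbb T^n$, with arbitrary phases $\varphi_i$. The demodulating signals are
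$$M=\frac2a\tilde\mu,\qquad N_{ii}=\frac{16}{a^2}\Big(\tilde\mu_i^2-\frac12\Big),\qquad N_{ij}=\frac4{a^2}\tilde\mu_i\tilde\mu_j\quad(i\ne j).$$
The prescribed time is
$$T^*=\frac1k\Big(\frac{2^{\alpha_1/2}}{\alpha_1}-\frac{2^{\alpha_2/2}}{\alpha_2}\Big)>\mathcal T(\infty),\qquad \mathcal T(r):=\int_0^r\frac{ds}{s\rho(s)} . \tag{2}$$
The inequality follows by splitting the integral at $\sqrt2$ and keeping one term of $\rho$ on each piece.

We also consider a *synchronized* algorithm, in which the Riccati filter runs at a speed proportional to the learning gain:
$$\dot x=-\rho_\delta(|\xi_2|)\,\xi_1\xi_2,\qquad \dot\xi_1=\frac{\rho_\delta(|\xi_2|)}{\sigma}\big(\xi_1-\xi_1\phi(z)N\xi_1\big),\qquad \varepsilon_2\dot\xi_2=-\xi_2+\phi(z)M. \tag{3}$$
Here $\rho_\delta(r):=\rho(\max\{r,\delta\})$ with $\delta>0$. The ratio $\sigma>0$ need not be small.

**Assumption 3.** The $\theta_i$ are positive rationals, and $\sum_i l_i\theta_i\neq0$ for all integers $l_i$ with $0<\sum_i|l_i|\le4$. □

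One may take $\theta_i=4^i$. Under Assumption 3, the time averages of monomials of degree at most four in $\tilde\mu$ equal their expectations under independent uniform phases. Taylor's formula then gives the period averages
$$\overline{\phi(z)M}=g(x)+O(a),\qquad \overline{\phi(z)N}=H(x)+O(a), \tag{4}$$
uniformly in the phases and for $x$ in compact sets.

**Remark 4.** Poveda and Krstić (2020) ask only for distinct rational frequencies. This does not suffice for (4): if $\theta_2=2\theta_1$, the second average in general contains a term of order $1/a$. Nonresonance conditions of the present type appear in Ghaffari et al. (2012). □

The *average dynamics* of (1) and (3) are obtained by replacing $\phi(z)M$ with $g(x)$ and $\phi(z)N$ with $H(x)$. They evolve on $\mathbb R^n\times\mathbb P^n\times\mathbb R^n$. With $\Gamma:=\xi_1^{-1}$, $\xi:=\xi_2$ and $\varepsilon:=\varepsilon_2$, the average dynamics of (1) read
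$$\dot x=-\Gamma^{-1}F(\xi),\qquad \varepsilon\dot\Gamma=H(x)-\Gamma,\qquad \varepsilon\dot\xi=g(x)-\xi. \tag{5}$$
In the average dynamics of (3), set $\xi_2=g(x)$ and $d\tau=\rho_\delta(|g(x)|)\,dt$. This gives
$$x'=-\Gamma^{-1}g(x),\qquad \sigma\Gamma'=H(x)-\Gamma,\qquad (x,\Gamma)\in\mathbb R^n\times\mathbb P^n. \tag{6}$$
System (6) is also the average of the classical Newton-based loop $\dot x=-k\xi_1\phi(z)M$ with Riccati rate $k/\sigma$, in the time $\tau=kt$. We denote by $\mathcal E$ the set of initial conditions whose solution of (6) is not complete.

### 3.2 Main Results

**Theorem 5.** *Let Assumption 1 hold, and let $\sigma>0$.*

*(a) The set $\mathcal E$ has measure zero.*

*If Assumption 2 also holds, then the following are true for every compact $K\subset\mathbb R^n\times\mathbb P^n$.*

*(b) The set $\mathcal E$ is closed. Every solution of (6) starting outside $\mathcal E$ converges to $(z^*,H(z^*))$ for some $z^*\in\mathcal A$. The convergence is uniform over $K\setminus\mathcal E$.*

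*(c) There is a $C$ such that, for all $R>0$, the initial conditions in $K$ for which $\sup_\tau|\Gamma(\tau)^{-1}|>R$ have measure at most $CR^{-\sigma}$.*

The uniformity in (b) is unusual. A complete smooth flow with several attractors converges arbitrarily slowly near the boundaries of their basins. In (6), these boundaries consist entirely of solutions that escape in finite time, and no slowdown occurs near them. This makes a fixed-time result possible.

**Theorem 6.** *Let Assumptions 1–3 hold, and suppose that $H$ is bounded and uniformly positive definite outside some ball. Fix $\alpha_1,\alpha_2,\sigma$ and $L_0>0$. There is a $T_\phi>0$ with the following property.*

*Let $k,\nu>0$, and let $K$ be any compact set of points $(x,\xi_1,\xi_2)$ with $\xi_1\succeq I/L_0$ and $(x,\xi_1^{-1})\notin\mathcal E$. For sufficiently small $\delta,\varepsilon_2,a,\varepsilon_1$, every solution of (3) from $K\times\mathbb T^n$ is complete and satisfies*
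$$|x(t)|_{\mathcal A}\le\nu\qquad\forall\,t\ge T_\phi/k .$$
*Without the hypothesis on $H$ outside a ball, the same holds with $T_\phi$ depending also on an upper bound for $\phi(x(0))$.*

For scalar costs no modification is needed, and the time bound does not depend on the cost.

**Theorem 7.** *Let $n=1$, let $\phi$ be $C^3$, and let $g(z^*)=0<H(z^*)$. Let $\mathcal B$ be an open interval in which $z^*$ is the only critical point. Let $\nu>0$, and let $K\subset\mathcal B\times(0,\infty)\times\{0\}$ be compact. For sufficiently small $\varepsilon_2,a,\varepsilon_1$, every solution of (1) from $K\times\mathbb T^1$ is complete and satisfies*
$$|x(t)-z^*|\le\nu\qquad\forall\,t\ge T^* .$$

For instance, the theorem applies to $\phi(z)=-e^{-z^2}$ with $\mathcal B=\mathbb R$, although the Newton flow diverges from every $|z|>1/\sqrt2$. The next result shows that it has no planar analogue, even after null sets are removed.

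**Theorem 8.** *Let $n=2$ and let Assumption 3 hold. There exist*

- *a smooth cost that satisfies Assumptions 1–2 and equals $|z|^2$ outside a ball,*
- *a compact set $\mathcal Q$ that contains no critical point, and*
- *a compact neighborhood $K$ of a point $(x,\xi_1,0)$ with $\xi_1\in\mathbb P^2$,*

*such that, for all $k,\alpha_1,\alpha_2$ and sufficiently small $\varepsilon_2,a,\varepsilon_1$, every solution of (1) from $K\times\mathbb T^2$ is complete and satisfies $x(t)\in\mathcal Q$ for all $t\geq0$.*

Theorem 8 is proved in Section 4.2. We now prove the other three.

**Proof of Theorem 5.** The argument rests on the following identity. Let $\Phi_\tau$ be the local flow of (6), and let $\mathrm{vol}_\sigma$ be the measure $(\det\Gamma)^\sigma\,dx\,d\Gamma$.

**Lemma 9.** *For every measurable subset $Z$ of the domain of $\Phi_\tau$,*
$$\mathrm{vol}_\sigma(\Phi_\tau Z)=e^{-\lambda\tau}\,\mathrm{vol}_\sigma(Z),\qquad \lambda:=n+\frac{n(n+1)}{2\sigma}.$$

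*Proof.* The vector field of (6) is $C^1$, and its divergence is $-\operatorname{tr}(\Gamma^{-1}H)-n(n+1)/(2\sigma)$. Along solutions,
$$(\sigma\ln\det\Gamma)'=\operatorname{tr}(\Gamma^{-1}H)-n .$$
The two expressions add up to $-\lambda$, so the claim follows from Liouville's formula. ∎

*Step 1: Escape is rare.* Every compact set $K$ lies in a set
$$D:=\{\phi\le c\}\times\{0\prec\Gamma\preceq LI\},\qquad\text{where } |H|<L\text{ on }\{\phi\le c\}.$$
Along solutions, $\phi(x)$ is nonincreasing, and $\Gamma(\tau)$ is a convex combination of $\Gamma(0)$ and past Hessians. Hence solutions from $D$ remain in $D$ while they exist, and they satisfy
$$\frac{d}{d\tau}\phi(x)\le-\frac{|g(x)|^2}{L},\qquad |\Gamma'|\le\frac{2L}{\sigma}. \tag{7}$$
Such a solution can cease to exist only if the smallest eigenvalue $\gamma$ of $\Gamma$ tends to zero.

Let $D_r:=D\cap\{\gamma\le2r\}$. Slicing along the lines $\Gamma+\mathbb RI$ shows that $D_r$ has Lebesgue measure at most $Cr$. Since $\det\Gamma\le2rL^{n-1}$ on $D_r$, we obtain $\mathrm{vol}_\sigma(D_r)\le Cr^{1+\sigma}$.

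Fix $S>0$, and take $r$ so small that $\gamma>2r$ on $K$. Let $Z_r\subset K$ be the relatively open set of initial conditions for which $\gamma(\tau)<r$ at some $\tau\le S$. By (7), each of these solutions spends a time of at least $\sigma r/(2L)$ in $D_r$ during $[0,S]$. Tonelli's theorem and Lemma 9 give
$$\frac{\sigma r}{2L}\,\mathrm{vol}_\sigma(Z_r)\le\int_0^S\mathrm{vol}_\sigma(\Phi_\tau^{-1}D_r)\,d\tau\le CSe^{\lambda S}r^{1+\sigma}.$$
The density of $\mathrm{vol}_\sigma$ is bounded below on $K$. Therefore
$$\operatorname{Leb}(Z_r)\le C(K,S)\,r^\sigma. \tag{8}$$
A point of $K$ whose solution escapes by time $S$ belongs to every such $Z_r$. Letting $r\to0$, and taking a countable union over $K$ and $S$, proves (a).

*Step 2: Solutions cannot linger near saddles.* Under Assumption 2, the set $\{\phi\le c\}$ contains finitely many critical points. Around each local minimizer among them, take a small closed ball on which $H\succeq mI$, with a common $m>0$. Keep the points of this ball at which $\phi$ is less than its minimum on the boundary sphere. The union $U$ of these open sets is forward invariant.

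Let $s_1,\dots,s_J$ be the other critical points. Choose unit vectors $v_i$, open balls $B_i\ni s_i$ and $\beta>0$ such that $v_i^\top Hv_i\le-\beta$ on $B_i$ and the intervals $\phi(B_i)$ are disjoint. On the compact set
$$Y:=\{\phi\le c\}\setminus\Big(U\cup\bigcup_iB_i\Big)$$
we have $|g|\ge\eta$ for some $\eta>0$. By (7), the total time that $x$ spends in $Y$ is at most $\tau_0:=L(c-\min\phi)/\eta^2$.

Suppose that a solution from $D$ exists and has $x\notin U$ on $[0,S]$. Let $t_i$ be the time it spends in $B_i$. Consider the interval between the infimum and the supremum of its visiting times to $B_i$. Inside this interval, monotonicity of $\phi(x)$ keeps $x$ in $B_i\cup Y$. Integrating
$$\sigma(v_i^\top\Gamma v_i)'\le v_i^\top H(x)v_i$$
over the interval, and using $0<v_i^\top\Gamma v_i\le L$, we get $-\sigma L\le-\beta t_i+L\tau_0$. Consequently,
$$S<\tau_1:=1+\tau_0+JL(\sigma+\tau_0)/\beta. \tag{9}$$
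Thus every solution from $D$ that exists on $[0,\tau_1]$ has $x(\tau_1)\in U$.

*Step 3: Convergence.* For such a solution, $\gamma(\tau)\ge\min\{\gamma(\tau_1),m\}$ for all $\tau\ge\tau_1$, so it is complete. Hence $\mathcal E\cap D$ is the complement in $D$ of the open domain of $\Phi_{\tau_1}$. It follows that $\mathcal E$ is closed.

On the part of $U$ around $z^*$, the function $V:=\phi(x)-\phi(z^*)$ satisfies
$$|g(x)|^2\ge2mV\ge m^2|x-z^*|^2. \tag{10}$$
By (7), $V$ decays at least as fast as $e^{-2m\tau/L}$. The linear equation for $\Gamma$ then gives $\Gamma\to H(z^*)$, uniformly over $D\setminus\mathcal E$. This proves (b).

Finally, if $r<m$ and $\gamma$ ever drops below $r$, it does so by time $\tau_1$. Thus (8) with $S=\tau_1$ and $r=1/R$ gives (c) for large $R$. Enlarging $C$ covers the remaining $R$. ∎

The following standard averaging argument transfers our estimates to the model-free algorithms. Write $w=(x,\xi_1,\xi_2)$.

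**Lemma 10.** *Consider (1) or (3) under Assumption 3, with all parameters except $a,\varepsilon_1$ fixed. Let $K\subset\mathbb R^n\times\mathbb P^n\times\mathbb R^n$ be compact, let $\mathcal U\subset\mathbb R^n$ be open, and let $T\ge0$ and $T'>0$. Suppose that every solution of the average dynamics from $K$ exists on $[0,T+T']$ and satisfies*
$$x(t)\in\mathcal U\quad\forall\,t\in[T,T+T'],\qquad w(T')\in\operatorname{int}K. \tag{11}$$
*Then, for sufficiently small $a,\varepsilon_1$, every solution of the algorithm from $K\times\mathbb T^n$ is complete and satisfies $x(t)\in\mathcal U$ for all $t\ge T$.*

*Proof.* For a continuous vector field, any sequence of solutions with convergent initial values has a subsequence converging to a solution, uniformly on compact subintervals of the limit's domain (Hartman, 1964, Ch. II, Thm. 3.2). Hence the average solutions from $K$ form a compact subset of $C([0,T+T'])$, and (11) holds with a uniform margin.

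Stop all solutions when they reach the boundary of a compact neighborhood of the ranges of these average solutions. For fixed $a$, the stopped solutions of the algorithm are equi-Lipschitz. Their uniform limits as $\varepsilon_1\to0$ solve the period-averaged equation for some choice of phases, up to the limiting stopping time. By (4), uniform limits of the latter solutions as $a\to0$ solve the average dynamics, and so never reach that boundary. By the Arzelà–Ascoli theorem, (11) therefore holds for the algorithm, for all phases, when $a,\varepsilon_1$ are sufficiently small. Restarting at $T',2T',\dots$ completes the proof. ∎

**Proof of Theorem 6.** We first study the reduced dynamics, that is, (6) run with the clock $d\tau/dt=\rho_\delta(|g(x)|)\ge k$. This rate is bounded along each solution, so solutions starting outside $\mathcal E$ are complete. Take $\delta\le1$ and $L>\max\{L_0,\sup|H|\}$. Then $\Gamma\preceq LI$, and
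$$\frac{d}{dt}\phi(x)\le-\frac1L\,\rho_\delta(|g|)\,|g|^2 .$$

At infinity, $|g|$ grows at least linearly and $\phi$ at most quadratically. Put $V_0:=\phi-\min\phi$. There are then $\kappa>0$ and a level $c$ above all critical values such that $|g|^2\ge\kappa V_0\ge1$ on $\{\phi\ge c\}$. A solution passes through three stages.

1. While $\phi\ge c$, we have $\dot V_0\le-(k/L)(\kappa V_0)^{1-\alpha_2/2}$. The exponent exceeds one, so the solution reaches $D$ within a time $C/k$, independently of $x(0)$.
2. By (9), $x$ enters $U$ within a further time $\tau_1/k$.
3. While $2mV\ge\delta^2$, (10) gives $\dot V\le-(k/L)(2mV)^{1-\alpha_1/2}$. The exponent is less than one, so this stage lasts at most $C/k$, independently of $\delta$. Afterwards $|x-z^*|\le\delta/m$.

Let $T=T_\phi/k$ be the sum of these three bounds, and take $\delta<m\nu/2$.

Add to $K$ a small compact neighborhood $\mathcal N$ of the equilibria $(z^*,H(z^*)^{-1},0)$ with $z^*\in\mathcal A$ and $\phi(z^*)<c$. The same bounds hold from $\mathcal N$. By Theorem 5(b), there is a time $T'>0$ at which $(x,\Gamma^{-1},g(x))\in\operatorname{int}\mathcal N$ for all reduced solutions from the enlarged set.

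While a solution of the average dynamics of (3) remains in a fixed compact set, it satisfies
$$|\xi_2-g(x)|\le C(e^{-t/\varepsilon_2}+\varepsilon_2).$$
Since $\rho_\delta$ is locally Lipschitz, Gronwall's inequality keeps $(x,\xi_1)$ within $O(\varepsilon_2)$ of the reduced solution on $[0,T+T']$. Hence (11) holds for small $\varepsilon_2$ with $\mathcal U=\{|x|_{\mathcal A}<\nu\}$, and Lemma 10 applies.

For the last assertion, take a regular value $c$ above the given bound, bound $|H|$ only on $\{\phi\le c\}$, and omit the first stage. ∎

**Proof of Theorem 7.** We analyze (5). All estimates are uniform over $K$ and over all solutions.

*Step 1: A trap.* Let $\mathcal I\subset\mathcal B$ be a compact interval that contains every $x(0)$ and has $z^*$ in its interior. Shrink $\nu$ so that $[z^*-\nu,z^*+\nu]\subset\mathcal I$ and $H>0$ on this smaller interval. Choose $m,L>0$ such that $H\ge2m$ there, $|H|<L$ on $\mathcal I$, and $m\le\Gamma(0)\le L$ on $K$. Define
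$$\Lambda(\xi):=\int_0^\xi F,\qquad E:=\phi(x)-\phi(z^*)+\frac{\varepsilon\Lambda(\xi)}{\Gamma}.$$
Along (5),
$$\dot E=-\frac{\xi F(\xi)-\Lambda(\xi)}{\Gamma}-\frac{\Lambda(\xi)H(x)}{\Gamma^2}.$$
Since $F$ is increasing, $\dot E<0$ whenever $H(x)>0$ and $\xi\ne0$. Fix $E_0>0$ with $2E_0<\phi(z^*\pm\nu)-\phi(z^*)$, and consider the compact set
$$\mathcal N:=\{|x-z^*|\le\nu,\ \ m\le\Gamma\le L,\ \ E\le2E_0\}.$$
On $\mathcal N$ we have $|x-z^*|<\nu$, and $\dot\Gamma$ points strictly inward at $\Gamma=m$ and $\Gamma=L$. Also, $E$ cannot remain equal to $2E_0$ on an interval, because $\xi\equiv0$ forces $g(x)\equiv0$ and $E=0$. Thus solutions from $\mathcal N$ lie in its interior for all $t>0$.

It remains to show that solutions from $K$ reach $\mathcal N$ before $T^*$. Lemma 10, applied to $K\cup\mathcal N$ with $T=T'=T^*$, then gives the theorem. Points of $K$ with $\phi(x)-\phi(z^*)\le E_0$ are already in $\mathcal N$. By symmetry we may therefore assume that $x(0)\ge\bar x$, where $\bar x\in(z^*,z^*+\nu)$ and $\phi(\bar x)=\phi(z^*)+E_0$.

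*Step 2: The initial layer.* Let $g_{\min}>0$ be the minimum of $g$ on $\mathcal I\cap[\bar x,\infty)$, and let $G:=\max_{\mathcal I}|g|$. Put
$$s_0:=\frac m{4L},\qquad t_0:=\varepsilon s_0,\qquad b:=\frac{(1-e^{-s_0})\,g_{\min}}3 .$$
On $[0,t_0]$ we have $\Gamma\ge m/2$, so $x$ moves to the left by $O(\varepsilon)$. Hence $\xi(t_0)=(1-e^{-s_0})g(x(0))+O(\varepsilon)$. For small $\varepsilon$ this gives
$$2b<\xi(t_0)<g(x(t_0)).$$

*Step 3: No escape.* Let $[t_0,t_1)$ be the maximal interval on which the solution exists, $x>z^*$, and $\xi>b$. On it, $x$ decreases, $\xi\le G$, and $\Gamma\le L$. In particular, $F=F(\xi)$ and $F'=dF/d\xi$ lie between positive constants. Define
$$u:=\varepsilon\ln(L/\Gamma)\ge0,\qquad W:=Fu+\xi-g(x).$$
Since $\dot u=1-H/\Gamma$, we have $\dot g=F(\dot u-1)$. Together with $\varepsilon\dot\xi=Fu-W$, this yields
$$\dot W=F+h\dot\xi=F+\frac h\varepsilon(Fu-W),\qquad h:=1+F'u\ge1. \tag{12}$$
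Note that the Hessian does not appear in (12). With $\Psi(t,s):=\exp(-\int_s^th/\varepsilon)\le e^{-(t-s)/\varepsilon}$, we obtain
$$W(t)=\Psi(t,t_0)W(t_0)+\int_{t_0}^t\Psi(t,s)\Big(F+\frac{hFu}{\varepsilon}\Big)ds .$$

The first term of the integrand contributes $O(\varepsilon)$. The second contributes $O(\sqrt\varepsilon)$ over the times when $u\le\sqrt\varepsilon$, because $\int\Psi h/\varepsilon\,ds\le1$. For the other times we use $F\,ds=Le^{-u/\varepsilon}|dx|$ and the monotonicity of $x$. Their contribution is at most
$$L\,|\mathcal I|\sup_{u>\sqrt\varepsilon}(1+Cu)\,\frac u\varepsilon\,e^{-u/\varepsilon}=O(\sqrt\varepsilon).$$
Step 2 gives $-G\le W(t_0)\le C\varepsilon$. Therefore
$$W\le C\sqrt\varepsilon\ \text{ on }[t_0,t_1),\qquad |W|\le C\sqrt\varepsilon\ \text{ on }[t_0+\sqrt\varepsilon,t_1). \tag{13}$$
The first bound implies $g(x)\ge b-C\sqrt\varepsilon$, so $x$ stays away from $z^*$. It also implies $Fu\le G+C\sqrt\varepsilon$, so $\Gamma$ stays away from zero. Hence, if $t_1$ is finite, the solution exists at $t_1$ and $\xi(t_1)=b$.

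*Step 4: The time bound.* From (12) and $\mathcal T'=1/F$,
$$\frac d{dt}\Big(\mathcal T(\xi)-\frac WF\Big)=-1-\frac{\varepsilon F'\dot\xi^2}{F^2}\le-1 .$$
By (13) and (2), it follows that $t_1\le\mathcal T(\infty)+O(\sqrt\varepsilon)<T^*$ for small $\varepsilon$.

Let $t_2\in(t_0,t_1)$ be the first time after $t_0$ at which $\xi=2b$. At this time $\dot\xi\le0$, so $g(x)\le2b<g_{\min}$. Thus $z^*<x<\bar x$ on $[t_2,t_1]$, where $H\ge2m$. Since $\varepsilon\dot\xi\ge-\xi$, we have $t_1-t_2\ge\varepsilon\ln2$, and therefore $\Gamma(t_1)\ge m$. Finally,
$$E(t_1)\le E_0+\varepsilon\Lambda(b)/m\le2E_0$$
for small $\varepsilon$. The solution is in $\mathcal N$ at time $t_1$. ∎

**Remark 11.** The synchronized algorithm keeps the time $T^*$ when $H\succ0$ everywhere. In that case $\Gamma$ is bounded below along solutions from a compact set, uniformly in $\sigma$. Hence $|\Gamma-H(x)|\le C(e^{-\tau/\sigma}+\sigma)$ and $(\ln|g|)'=-1+O(e^{-\tau/\sigma}+\sigma)$. The reduced solution thus settles in $\{|g|\le\delta\}$ by the time $\mathcal T(\infty)+o(1)$ as $\sigma\to0$. For nonconvex costs with $n\ge2$, we do not obtain a time bound independent of the cost. □

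**Remark 12.** The thresholds for $a$ and $\varepsilon_1$ depend on the peak value of $\xi_1$. In the proof of Theorem 7, this peak is bounded only by $e^{C/\varepsilon_2}$, so the thresholds may be very small. Theorem 5(c) points to the opposite tuning for nonconvex costs: a slower Riccati filter gives a larger exponent $\sigma$ in the tail of the peaks. □

## 4. EXAMPLES

### 4.1 A Double Well

For $n=1$, system (6) has the conserved quantity $g(x)\,\Gamma^\sigma e^\tau$. Consider $\phi(z)=z^4/4-z^2/2$. If $g(x(0))\neq0$, conservation bounds $\Gamma$ from below on finite intervals. Inspecting the three critical points then gives $\mathcal E=\{0\}\times(0,\infty)$.

Let $0<|x(0)|<1/\sqrt3$. From such a point the Newton flow converges to the maximizer $0$, whereas (6) converges to $1$ or $-1$. When $|x|$ passes through $1/\sqrt3$, conservation gives
$$\Gamma^\sigma\le\frac{3\sqrt3}2\,|x(0)|\,\Gamma(0)^\sigma .$$
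Thus $\xi_1$ exceeds a large level $R$ for all $x(0)$ in an interval of length proportional to $R^{-\sigma}$. The exponent in Theorem 5(c) is therefore sharp.

### 4.2 A Planar Cycle: Proof of Theorem 8

*Step 1: The cost.* Indices are taken modulo 6. Consider the following vectors.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $p_j$ | $(3,3)$ | $(2,3)$ | $(2,2)$ | $(0,2)$ | $(0,0)$ | $(3,0)$ |
| $g_j$ | $(6,1)$ | $(6,6)$ | $(-4,6)$ | $(-4,-4)$ | $(1,-4)$ | $(1,1)$ |
| $7\zeta_j$ | $(22,2)$ | $(32,22)$ | $(2,32)$ | $(-13,2)$ | $(-3,-13)$ | $(2,-3)$ |

The $p_j$ are the vertices of an L-shaped hexagon. Its edges $d_j:=p_{j+1}-p_j$ are horizontal for even $j$ and vertical for odd $j$. For even $j$, let $H_j=\operatorname{diag}(-1,2)$ and $\Gamma_j=\operatorname{diag}(0,1)$. For odd $j$, exchange the diagonal entries. Direct computation gives
$$\Gamma_{j+1}=\tfrac12(\Gamma_j+H_{j+1}),\qquad \zeta_{j+1}=\tfrac12(\zeta_j+g_{j+1}),$$
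$$d_j^\top\zeta_j<0,\qquad d_j^\top g_j=d_j^\top g_{j+1},\qquad \sum_jd_j^\top g_j=10. \tag{14}$$

By the last identity, there are numbers $c_j$ with $c_{j+1}-c_j=d_j^\top g_j-5/3$. Near $p_j$, set
$$\phi(z)=c_j+g_j^\top(z-p_j)+\tfrac12(z-p_j)^\top H_j(z-p_j).$$
Along the edges, prescribe
$$\frac d{dr}\phi(p_j+rd_j)=d_j^\top g_j-\psi_j(r),\qquad r\in[0,1].$$
Here $\psi_j$ is smooth, is positive on $(0,1)$, and has integral $5/3$. It equals $|d_j|^2r$ near $0$ and $2|d_j|^2(1-r)$ near $1$.

These prescriptions are compatible. A partition of unity extends them to a smooth cost equal to $|z|^2$ outside a ball. We then add a generic $C^2$-small perturbation, compactly supported away from the vertices. This enforces Assumption 2, removes any critical points from the hexagon, and preserves the positivity of the $\psi_j$. Let $\mathcal Q$ be a compact neighborhood of the hexagon without critical points.

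*Step 2: A limiting return map.* Let $\Sigma$ be the manifold of triples $(x,\Gamma,\xi)$ with $\Gamma\succeq0$ of rank one. Near any point $(p_j,\Gamma_j,\xi)$ with $d_j^\top\xi<0$, we define a map $\Pi_j$ into $\Sigma$ in two stages.

*Flight.* Let $v$ be the unit vector in $\ker\Gamma$ with $v^\top\xi<0$. Move $x$ to $x^+=x+\ell v$, where $\ell$ is the first positive zero of
$$\psi(r):=v^\top\big(g(x)-g(x+rv)\big).$$
By construction, $\psi>0$ on $(0,\ell)$ and both zeros are simple. So $x^+$ is close to $p_{j+1}$ and depends smoothly on $(x,\Gamma)$.

*Dwell.* Replace $(\Gamma,\xi)$ with $q(\Gamma,\xi)+(1-q)(H_{j+1},g(x^+))$. Here $q$ is the value near $1/2$ at which the matrix is singular again.

By (14), $\Pi_j$ maps $w_j:=(p_j,\Gamma_j,\zeta_j)$ to $w_{j+1}$. Its derivative at $w_j$ is block triangular in the order $(\Gamma,x,\xi)$, with the following diagonal blocks.

- Parametrize $\Gamma$ by its larger diagonal entry $y_1$ and its off-diagonal entry $y_2$. Then $q=1/(1+y_1)+O(y_2^2)$, and the new coordinates are $(2y_1,y_2)/(1+y_1)+O(y_2^2)$. The derivative at $(1,0)$ is $I/2$.
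- The $x$-block multiplies the component along $d_j$ by $-1/2$ and fixes the other component.
- The $\xi$-block is $I/2$.

The derivative of $\Pi:=\Pi_5\circ\dots\circ\Pi_0$ at $w_0$ therefore has only the eigenvalues $1/64$ and $-1/8$. Hence there is an arbitrarily small compact neighborhood $B$ of $w_0$ in $\Sigma$ with $\Pi(B)\subset\operatorname{int}B$.

*Step 3: The average dynamics follow this map.* In the time $s=t/\varepsilon$, system (5) is
$$\frac{dx}{ds}=-\varepsilon\Gamma^{-1}F(\xi),\qquad \frac{d\Gamma}{ds}=H(x)-\Gamma,\qquad \frac{d\xi}{ds}=g(x)-\xi .$$
Near $\Gamma_j$, let $\gamma$ be the small eigenvalue of $\Gamma$, with unit eigenvector $v$ oriented as above. We identify the section $\{\gamma=\varepsilon^2\}$ with $\Sigma$ by subtracting $\gamma vv^\top$ from $\Gamma$.

Start on this section, in the domain of $\Pi_j$. There $d\gamma/ds=v^\top Hv-\gamma<0$. While $\gamma\le\varepsilon^2$, use the time $d\vartheta=\varepsilon\,ds/\gamma$ and the variable $u=\varepsilon\ln(\varepsilon^2/\gamma)\ge0$. Then
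$$\frac{dx}{d\vartheta}=-\big(v^\top F(\xi)\big)v+O(\varepsilon^2),\qquad \frac{du}{d\vartheta}=-v^\top H(x)v+O(\varepsilon^2),\qquad \frac{d(\Gamma,\xi)}{d\vartheta}=O(\varepsilon).$$
Let $\omega>0$ be the initial value of $-v^\top F(\xi)$. On bounded intervals, up to errors of order $\varepsilon$ in $C^1$,
$$x=x(0)+\omega\vartheta\,v(0),\qquad u=\psi(\omega\vartheta)/\omega .$$
Since both zeros of $\psi$ are simple, $u$ first returns to zero at $\omega\vartheta=\ell+O(\varepsilon)$. This is the flight.

Afterwards, and while $x$ stays near $p_{j+1}$, the Hessian equals $H_{j+1}$. Thus $\Gamma$ is affine in $q=e^{-s}$, with $s$ measured from the end of the flight. Its smallest eigenvalue $\gamma$ is concave in $q$. It equals $\varepsilon^2$ at $q=1$ and at one value near $1/2$, and it exceeds $1/4$ at $q=3/4$. Between these two crossings, concavity gives $\int ds/\gamma=O(\ln(1/\varepsilon))$. So $x$ moves by only $O(\varepsilon\ln(1/\varepsilon))$. This is the dwell.

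The transition maps of (5) thus converge locally uniformly to the $\Pi_j$ as $\varepsilon\to0$. For small $\varepsilon$, the return map sends $B$ into its interior, with $x\in\operatorname{int}\mathcal Q$ throughout. Each dwell lasts about $\ln 2$ in the time $s$, so these solutions are complete.

*Step 4: Initialization and averaging.* Take
$$x(0)=p_0,\qquad \Gamma(0)=\operatorname{diag}(2/3,1/3),\qquad \xi(0)=0 .$$
The dwell estimate applies to this initial condition as well. In the limit $\varepsilon\to0$, the first dwell ends at $q=3/5$, at the point $(p_0,\Gamma_0,\zeta_0+e)$ with $e=(-26,4)/35$.

The successive images of this point are $(p_i,\Gamma_i,\zeta_i+2^{-i}e)$, $i\ge0$. Indeed, the component of $\zeta_i$ along $d_i$ has modulus $22/7$ for $i=0,1$ and at least $2/7$ thereafter. Adding $2^{-i}e$ never changes its sign. This orbit enters $\operatorname{int}B$ after finitely many laps. By Step 3, for small $\varepsilon$ so does every solution of (5) from a compact neighborhood $K$ of the initial condition. The neighborhood does not depend on the parameters.

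Fix such an $\varepsilon$, and let $\mathcal K$ be the union of the forward orbits of $B$. The polygon through the $\zeta_j$ avoids the origin, so for small $B$ and $\varepsilon$ the vector field is smooth near $\mathcal K$. The return times are bounded, so $\mathcal K$ is compact. By transversality, the forward orbits of $\operatorname{int}B$ at positive times fill an open subset of $\mathcal K$. Every solution from $K\cup\mathcal K$ lies in this subset at a common, sufficiently large time $T'$. Lemma 10, with $T=0$ and $\mathcal U=\operatorname{int}\mathcal Q$, completes the proof. ∎

## 5. CONCLUSIONS

The lag of the Riccati filter is usually treated as an error to be made small. On nonconvex costs it changes the nature of the algorithm: for generic costs, almost every solution of the averaged Newton loop crosses the regions of negative curvature and reaches a local minimizer. The fixed-time algorithm keeps its prescribed time for scalar costs, but it can cycle in the plane. Synchronizing the Riccati filter with the learning gain removes this obstruction in every dimension. It remains open whether a Riccati-based design can have a cost-independent time bound on nonconvex costs when $n\ge2$.
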